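# THE FASTEST EXPONENTIAL CONVERGENCE OF PRODUCTS OF RANDOM MATRICES: OPTIMAL RATES FOR LINEAR FINITE WINDOW ADAPTIVE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how fast an adaptive algorithm can converge in mean square if it is linear in the desired signal and its coefficients depend only on the last $L$ data. Step sizes, gains and auxiliary states are otherwise arbitrary, and the law of the data may be known. For geometrically ergodic Markov data the best rate is $(1+o(1))\kappa_L/L$, where $\kappa_L$ is the smallest expected fraction of the dimensions of a subspace that $L$ consecutive regressors reveal. This holds when $L$ is short compared with the filter length $N$ and long compared with the time needed to mix to accuracy $o(\kappa_L)$. For i.i.d. regressors of any law and every $L<N$, we give a lower bound on the noiseless learning curve, which the affine projection algorithm attains exactly for white Gaussian regressors. For Markov data with finite dependence range we prove a sharp matrix analogue of Shearer's local lemma and a lower bound on the tracking error. For a tapped delay line with white Gaussian input and $L\le N/(400\log N)$, the rate is $O(\log N\log\log N/N)$.

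Key words: adaptive algorithms; products of random matrices; optimal convergence rate; affine projection

## 1. INTRODUCTION

Consider the regression model

$$y_n=X_n^tW_n+w_n \tag{1}$$

with vectors $X_n,W_n$ of length $N$, and the recursion

$$\hat W_{n+1}=\hat W_n+\mu(y_n-X_n^t\hat W_n)Z_n \tag{2}$$

Moustakides¹ analysed (2) when $X_n$ and the gain $Z_n$ are functions of a geometrically ergodic Markov process, and found its convergence rate to first order in $\mu$. He regarded the condition on the gain as the main restriction of his theory: it admits sliding windows but not the exponential window of RLS. That work and related stability theories²˒³ describe a given algorithm with a small step size. In the same regime LMS–Newton is known to be locally optimum.⁴

These results leave open how fast an algorithm of this class can be made when the step size is not small. Counting equations gives no limit on the exponential rate, since $N$ noiseless observations in general position determine the unknown vector exactly. We show that a shorter window does impose a limit, and we compute it.

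The closest earlier results are of three kinds.

* Optimal filters for Markov jump systems are characterized by coupled Riccati equations.⁵ We start from these equations, which do not by themselves give the value of the rate.
* For i.i.d. orthogonal projections in a fixed metric, Gower and Richtárik⁶ bound their convergence factor below by one minus the expected rank divided by $N$. A dual control problem with independent, uniformly distributed directions is treated in Reference 7. We allow arbitrary gains, windows and dependent data.
* For independent isotropic Gaussian regressors, algorithms with $O(N^2)$ bits of memory need $\Omega(N\log(1/\epsilon))$ samples to reach accuracy $\epsilon$.⁸ This improves an earlier bound of Sharan, Sidford and Valiant.⁹ Those algorithms may be non-linear. Ours are linear, but have unlimited precision and state dimension, and we obtain the leading constant for general data.

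Section 2 gives lower bounds for products of random matrices, and Section 3 gives examples. Section 4 contains the main result, Theorem 3, followed by the results on i.i.d. regressors, tracking and delay lines.

## 2. LOWER BOUNDS FOR PRODUCTS OF RANDOM MATRICES

### 2.1. Assumptions and definitions

Throughout, $\{\xi_n\}$ is a stationary Markov process on a standard Borel space. Let $\beta_g$ be the total variation distance between the law of $(\xi_0,\xi_g)$ and the product of its marginals. It is non-increasing in $g$. Matrix norms are Frobenius norms unless marked otherwise. The following assumptions are used only where stated.

$\mathscr A1$. There are a function $V\ge1$ with $\mathbb E\{V(\xi_0)\}<\infty$ and constants $C_0$ and $0\le\rho<1$ such that, whenever $|f|\le V$,

$$|\mathbb E_\xi\{f(\xi_n)\}-\mathbb E\{f(\xi_n)\}|\le C_0\rho^nV(\xi)$$

$\mathscr A2$. The process has finite range $m\ge0$, that is, $\xi_0$ and $\xi_{m+1}$ are independent.

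Assumption $\mathscr A1$ is the ergodicity assumption of Reference 1. Under it we write $\delta_m=C_0\rho^m\mathbb E\{V(\xi_0)\}$, so that $\beta_m\le\delta_m/2$.

Let $\mathbf T(\xi)$ be a measurable matrix function with $N$ columns, and let $H_j=\ker\mathbf T(\xi_j)$. A *generalized product* is a matrix

$$\mathbf\Phi_n=\mathbf I-\sum_{j=1}^n\mathbf F_{n,j}\mathbf T(\xi_j) \tag{3}$$

where $\mathbf F_{n,j}$ is any measurable function of $\xi_j,\dots,\xi_n$. An ordinary product $\mathbf A(\xi_n)\cdots\mathbf A(\xi_1)$ has this form, with $\mathbf T=\mathbf I-\mathbf A$ and $\mathbf F_{n,j}=\mathbf A(\xi_n)\cdots\mathbf A(\xi_{j+1})$.

For a non-zero subspace $\mathcal E\subseteq\mathbb R^N$ define

$$\kappa_b(\mathcal E)=1-\frac{\mathbb E\{\dim(\mathcal E\cap H_1\cap\dots\cap H_b)\}}{\dim\mathcal E},\qquad \kappa_b=\min_{\mathcal E}\kappa_b(\mathcal E) \tag{4}$$

The minimum exists by compactness, because the dimension of an intersection is upper semicontinuous.

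By stationarity, $\kappa_b(\mathcal E)-\kappa_{b-1}(\mathcal E)$ is the expected rank of $\mathbf T(\xi_1)$ on $\mathcal E\cap H_2\cap\dots\cap H_b$, divided by $\dim\mathcal E$. This is non-increasing in $b$. Hence

$$\kappa_b(\mathcal E)/b\ \text{ and }\ \kappa_b/b\ \text{ are non-increasing in } b \tag{5}$$

### 2.2. Limits on exponential convergence

**Theorem 1**

Let $g\ge1$, $b\ge2g$ and $0<\eta<1$. Every generalized product satisfies, for $n\ge1$,

$$\mathbb E\{\|\mathbf\Phi_n\|^2\}\ge\eta\left[1-\Big(1+\frac{2g}{b}\Big)\kappa_b-4\beta_g-2\eta\right]_+^{\lceil n/b\rceil} \tag{6}$$

*Proof.* See Appendix A. □

**Theorem 2**

Assume $\mathscr A2$ and $\kappa_1\le m^m/(m+1)^{m+1}$, with $0^0=1$. Let $z$ be the largest root in $[0,1]$ of

$$z^m(1-z)=\kappa_1 \tag{7}$$

Every generalized product satisfies $\mathbb E\{\|\mathbf\Phi_n\|^2\}\ge z^{n+m}$ for $n\ge1$.

*Proof.* See Appendix A. □

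*Comments.* Neither theorem requires the factors to be bounded, invertible or close to the identity in norm. For scalar factors equal to 0 or 1, the left side is the probability of avoiding a sequence of dependent events. Equation (7) then gives the rate in Shearer's form of the Lovász local lemma.¹⁰˒¹¹ Theorem 2 shows that the same rate governs non-commuting matrices, with expected relative rank in place of probability.

## 3. EXAMPLES

In the first two examples $\xi_n=X_n$, $\mathbf T(\xi_n)=X_n^t$, $1\le L\le N$, and $0<a<1$ is fixed.

### 3.1. Linear state space model

Let $X_n=aX_{n-1}+\sqrt{1-a^2}\,\zeta_n$, with independent standard Gaussian vectors $\zeta_n$. Each regressor has a density given the past, so it lowers the dimension of any non-zero subspace determined by the past. Therefore $\kappa_L=L/N$.

Take $V(\xi)=1+\|\xi\|^2$. The Hellinger distance between the $n$-step law from $\xi$ and the stationary law is $O(\min\{1,a^n(\|\xi\|+\sqrt N)\})$. Under either law the $L^2$ norm of $V$ is $O(N+a^{2n}\|\xi\|^2)$. The Cauchy–Schwarz inequality gives $\mathscr A1$ with $\delta_m=O(N^{5/2}a^m)$.

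### 3.2. Sample and hold model

Let $X_n=X_{n-1}$ with probability $a$, and otherwise let $X_n$ be a fresh standard Gaussian vector. Then $\mathscr A1$ holds with $V=1$ and $\delta_m=2a^m$. Counting distinct regressors gives

$$\kappa_L=\frac{1+(1-a)(L-1)}{N}$$

This process has the same marginal law and the same covariance sequence as the previous one.

### 3.3. An extremal finite range model

The following classical construction¹¹ shows that $z$ in Theorem 2 cannot be increased. Let $\zeta_n$ be independent Bernoulli variables with parameter $q\le1/(m+1)$, and let $\xi_n=(\zeta_{n-m},\dots,\zeta_n)$. Put $\mathbf A(\xi)=\mathbf 0$ if $\xi=(0,\dots,0,1)$, and $\mathbf A(\xi)=\mathbf I$ otherwise. Then $\kappa_1=q(1-q)^m$ takes every permitted value as $q$ varies.

The probability $u_n$ that the product is non-zero satisfies $u_n=u_{n-1}-\kappa_1u_{n-m-1}$. Pringsheim's theorem, applied to its generating function, gives $\limsup u_n^{1/n}\le z$.

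## 4. APPLICATION TO ADAPTIVE ALGORITHMS

Let $X_n=X(\xi_n)$ and $\mathbf T(\xi_n)=X_n^t$. A *window $L$ algorithm* is a sequence of estimates

$$\hat W_{n+1}=\sum_{j=1}^nF_{n,j}y_j,\qquad F_{n,j}\text{ a function of }\xi_{j-L+1},\dots,\xi_n \tag{8}$$

This includes every linear recursion started at zero whose coefficients depend on time and on the last $L$ states, whatever the dimension of its internal state. Examples are (2) with any window gain, LMS–Newton, momentum and averaged LMS, and affine projection and regularized sliding window least squares of order $L$. It excludes exponentially weighted RLS and gains that depend on the errors.

For constant $W$ and no noise, the error is $W-\hat W_{n+1}=\mathbf\Phi_nW$, where $\mathbf\Phi_n=\mathbf I-\sum_jF_{n,j}X_j^t$. With noise, this is the transient part of the error. The matrix $\mathbf\Phi_n$ is a generalized product for the Markov process $\Xi_n=(\xi_{n-L+1},\dots,\xi_n)$. The optimal rate is

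$$r_L=\sup\ \liminf_{n\to\infty}\frac{-\log\mathbb E\{\|\mathbf\Phi_n\|^2\}}{n} \tag{9}$$

where the supremum is over all window $L$ algorithms.

### 4.1. The optimal rate for Markov data

**Theorem 3**

Assume $\mathscr A1$. Let $1\le m\le L$, and let $k\in(0,1/100]$ be an upper bound for both $\kappa_L$ and $\delta_m$. Then

$$\frac{\kappa_L-4\delta_m}{L+m}\ \le\ r_L\ \le\ (1+9\sqrt k)\,\frac kL \tag{10}$$

The lower bound is approached by algorithms of the form (2) with periodically reset gains.

*Proof.* See Appendix B. □

The algorithms used are orthogonalized projection algorithms,¹² reset to a matrix chosen from the law of the data. Since $\kappa_L\le L/N$, we obtain the following.

**Corollary 1**

Assume $\mathscr A1$.

(a) Along any sequence of problems with $L/N\to0$, $m/L\to0$ and $\delta_m/\kappa_L\to0$, we have $r_L=(1+o(1))\kappa_L/L$.

(b) If $1\le m\le L\le N/100$ and $\delta_m\le L/N$, then $r_L\le(1+9\sqrt{L/N})/N$ for every regressor function $X(\xi)$.

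*Comments.* In the regime of (a), the optimal rate depends only on the linear dependences among the regressors, and no moment condition is needed. For $\log N\ll L\ll N$, the model of Section 3.1 has $r_L\sim1/N$, while that of Section 3.2 has $r_L\sim(1-a)/N$. Thus no theory based only on marginal laws and covariances, such as the Independence Assumption, can predict the optimum.

### 4.2. Independent regressors

**Theorem 4**

Let $\xi_n=X_n$ be i.i.d. with any law, and let $L<N$. Every window $L$ algorithm satisfies

$$\mathbb E\{\|\mathbf\Phi_n\|^2\}\ge(N-L)\left(1-\frac1{N-L+1}\right)^{n-L},\qquad n\ge L \tag{11}$$

For standard Gaussian regressors, the unit step affine projection algorithm¹³ of order $L$ gives equality for every $n\ge L$. For $L=1$ and every law, $r_1=-\log(1-\kappa_1)$.

*Proof.* See Appendix B. □

No change of algorithm or of i.i.d. input law can therefore improve this learning curve. By whitening, $r_L=\log\frac{N-L+1}{N-L}$ for zero mean Gaussian regressors with any known non-singular covariance.

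### 4.3. Second order statistics in tracking

We now use the random walk model of Reference 1.

$\mathscr A3$. We have $W_{n+1}=W_n+\gamma U_{n+1}$, with $W_1$ deterministic and $\gamma>0$. The sequences $\{U_n\}$, $\{w_n\}$ and $\{\xi_n\}$ are independent. The first two are zero mean and white, with covariance $\mathbf Q_U\succ0$ and variance $\sigma^2>0$. The matrix $\mathbf R=\mathbb E\{X_1X_1^t\}$ is finite and non-singular.

**Theorem 5**

Assume $\mathscr A2$ and $\mathscr A3$. Put

$$q=\gamma\operatorname{tr}\big[(\mathbf R^{1/2}\mathbf Q_U\mathbf R^{1/2})^{1/2}\big],\qquad e_*=\tfrac12\Big(q^2+\sqrt{q^4+4q^2\sigma^2}\Big)$$

The error $\Delta_n=\hat W_n-W_n$ of every window $L$ algorithm satisfies

$$\liminf_{n\to\infty}\mathbb E\{\Delta_n^t\mathbf R\Delta_n\}\ge e_*-(m+L-1)\gamma^2\operatorname{tr}(\mathbf R\mathbf Q_U) \tag{12}$$

For $m=0$, $L=1$, $\mathbf Q_U=\mathbf I$ and regressors with independent symmetric $\pm1$ entries, a suitably tuned LMS attains equality.

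*Proof.* See Appendix B. □

As $\gamma\to0$, $e_*\sim q\sigma$, which is the classical optimum for slow variation.¹⁴ The bound (12) holds at every speed of variation. For $\mathbf R=\mathbf Q_U=\mathbf I$, its correction term is at most a fraction $(m+L-1)/N$ of $e_*$.

### 4.4. The tapped delay line

A delay line takes $N$ steps to mix, so it lies outside Corollary 1. Its exact solution needs only $O(N)$ stored numbers. Nevertheless a short window still limits the rate.

**Theorem 6**

Let $\xi_n=X_n=[x_n\ \cdots\ x_{n-N+1}]^t$, with $x_n$ i.i.d. standard Gaussian and $N\ge2$. There is an absolute constant $C$ such that, if $1\le L\le N/(400\log N)$, every window $L$ algorithm satisfies

$$\log\mathbb E\{\|\mathbf\Phi_n\|^2\}\ge-C\Big(1+\frac{n\log N}{N}\Big)\log\log N \tag{13}$$

*Proof.* See Appendix B. □

## 5. CONCLUSION

For geometrically ergodic data, and windows well between the mixing time and the filter length, the best mean square rate of a linear algorithm is given by the dimension count (4). For i.i.d. regressors, affine projection with white Gaussian input has the best noiseless learning curve for every window shorter than the filter.

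Two limitations remain. The algorithms approaching the optimum in Theorem 3 use the law of the data. For delay lines we have proved only an upper bound on the rate, and we do not know whether its logarithmic factors can be removed.

## APPENDIX A

For $\mathbf P\succeq0$ and a subspace $H$, the *shorted matrix*¹⁵ $\mathbf S_H(\mathbf P)$ is defined by

$$v^t\mathbf S_H(\mathbf P)v=\inf_{u\perp H}(v-u)^t\mathbf P(v-u) \tag{14}$$

The map $\mathbf S_H$ is monotone, positively homogeneous, concave, and continuous along decreasing sequences. It satisfies $\mathbf S_{H'}\mathbf S_H=\mathbf S_{H\cap H'}$. The difference $\mathbf P-\mathbf S_H(\mathbf P)$ is positive semidefinite, of rank at most $\operatorname{codim}H$.

If $\mathbf Q$ is the pseudo-inverse of $\mathbf P$, and the columns of $\mathbf B$ are an orthonormal basis of $G=H\cap\operatorname{range}\mathbf P$, then

$$\mathbf S_H(\mathbf P)=\mathbf B(\mathQ|_G)^{-1}\mathbf B^t,\qquad\text{where }\ \mathbf Q|_G=\mathbf B^t\mathbf Q\mathbf B \tag{15}$$

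On bounded positive semidefinite functions of the state, define

$$(\mathscr B\mathbf P)(\xi_2)=\mathbb E\{\mathbf P(\xi_1)\mid\xi_2\},\qquad(\mathscr R\mathbf P)(\xi_2)=\mathbb E\{\mathbf S_{H_1}(\mathbf P(\xi_1))\mid\xi_2\}$$

Then $\mathscr R$ is monotone, positively homogeneous and continuous along decreasing sequences, and $\mathscr R\mathbf P\preceq\mathscr B\mathbf P$. In particular $\mathscr R^n\mathbf I$ decreases with $n$. Inequalities between functions of the state hold almost everywhere.

Our first lemma is the usual coupled Riccati comparison.⁵

**Lemma 1**

Every generalized product satisfies $\mathbb E\{\|\mathbf\Phi_n\|^2\}\ge\mathbb E\{\operatorname{tr}\mathscr R^n\mathbf I\}$.

*Proof.* Fix $v$ and put $v_k=v-\sum_{j>k}\mathbf T(\xi_j)^t\mathbf F_{n,j}^tv$. Then $v_0=\mathbf\Phi_n^tv$, $v_n=v$ and $v_{k-1}-v_k\perp H_k$. Also, $v_k$ is a function of $\xi_{k+1},\dots,\xi_n$. With $\mathbf P_k=\mathscr R^k\mathbf I$, (14) and the Markov property give

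$$\mathbb E\{v_{k-1}^t\mathbf P_{k-1}(\xi_k)v_{k-1}\}\ge\mathbb E\{v_k^t\mathbf S_{H_k}(\mathbf P_{k-1}(\xi_k))v_k\}=\mathbb E\{v_k^t\mathbf P_k(\xi_{k+1})v_k\}$$

Chain these inequalities and sum over an orthonormal basis of vectors $v$. □

The next lemma turns decay over a finite horizon into a time invariant inequality.

**Lemma 2**

Fix integers $b,k\ge1$ and numbers $\lambda,\epsilon>0$. Let $\mathbf P_0=\mathbf I$, $\mathbf P_{j+1}=\mathscr R^b\mathbf P_j+\epsilon\mathbf I$, and

$$\mathbf Q=\sum_{j=0}^{k-1}\lambda^j\mathbf P_j^{-1},\qquad\mathbf Q'=\sum_{j=1}^{k}\lambda^j\mathbf P_j^{-1}$$

Then $\mathscr R^b(\mathbf Q^{-1})\preceq\lambda\mathbf Q'^{-1}$, and $\mathbf Q'\succeq\mathbf Q$ wherever $\mathbf P_k\preceq\lambda^k\mathbf I$. As $\epsilon\downarrow0$, $\mathbf P_j\downarrow\mathscr R^{jb}\mathbf I$.

*Proof.* Put $\mathbf A=\mathbf Q^{-1}$ and $\mathbf A_j=\lambda^{-j}\mathbf P_j$ for $j<k$. The form $v^t\mathbf Av$ is the minimum of $\sum v_j^t\mathbf A_jv_j$ subject to $\sum v_j=v$. Thus

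$$\Big(\sum v_j\Big)^t\mathbf A\Big(\sum v_j\Big)\le\sum v_j^t\mathbf A_jv_j\quad\text{for all }v_0,\dots,v_{k-1}$$

This property is preserved when $\mathbf S_H$, or $\mathscr B$, is applied to $\mathbf A$ and to every $\mathbf A_j$. It is therefore preserved by $\mathscr R^b$. Use $\mathscr R^b\mathbf A_j\preceq\lambda^{-j}\mathbf P_{j+1}$ and minimize again to obtain the first claim.

The second follows from $\mathbf Q'-\mathbf Q=\lambda^k\mathbf P_k^{-1}-\mathbf I$. The third is continuity along decreasing sequences. □

In the next two proofs we may suppose that $\mathbb R^N$ is the minimizing subspace in (4). Indeed, if $\mathbf B$ is an orthonormal basis of a minimizer, then $\mathbf B^t\mathbf\Phi_n\mathbf B$ is a generalized product for $\mathbf T\mathbf B$, with norm at most $\|\mathbf\Phi_n\|$. After this reduction we write $\kappa_j$ for $\kappa_j(\mathbb R^N)$.

*Proof of Theorem 1.* Let $\lambda_*$ be the bracket in (6), which we may assume positive, and let $k=\lceil n/b\rceil$. Suppose (6) fails. By Lemmas 1 and 2 we can choose $0<\lambda<\lambda_*$ and $\epsilon>0$ with $\mathbb E\{\operatorname{tr}\mathbf P_k\}\le\eta\lambda^k$. By Markov's inequality, $\mathbf Q'\succeq\mathbf Q$ outside a set of probability at most $\eta$.

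Put $H=H_1\cap\dots\cap H_b$. Concavity of shorting and the Markov property give, by induction on $b$,

$$(\mathscr R^b\mathbf P)(\xi_{b+1})\succeq\mathbb E\{\mathbf S_H(\mathbf P(\xi_1))\mid\xi_{b+1}\}$$

Apply this to $\mathbf P=\mathbf Q^{-1}$, use Lemma 2, and take the trace against $\mathbf Q'(\xi_{b+1})$. By (15),

$$\lambda N\ge\mathbb E\big\{\operatorname{tr}\big[(\mathbf Q(\xi_1)|_H)^{-1}\,\mathbf Q'(\xi_{b+1})|_H\big]\big\} \tag{16}$$

We bound the right side by exchanging the two ends of the block. For positive definite $\mathbf A,\mathbf A'$, let $\nu(t;\mathbf A,\mathbf A',G)$ be the number of eigenvalues of $(\mathbf A|_G)^{-1}\mathbf A'|_G$ that exceed $t$. It is the largest dimension of a subspace of $G$ on which $\mathbf A'-t\mathbf A$ is positive definite. It is thus monotone in $\mathbf A'$, and it falls by at most $\dim G-\dim H$ when $G$ is replaced by a subspace $H$. For all but finitely many $t>0$,

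$$\nu(t;\mathbf A,\mathbf A',G)+\nu(1/t;\mathbf A',\mathbf A,G)=\dim G \tag{17}$$

Take $G=H_{g+1}\cap\dots\cap H_{b-g}$. The law of $(\xi_1,G,\xi_{b+1})$ is within $2\beta_g$ of the product of its marginals. Let $f(t)$ be the expectation of $N^{-1}\nu(t;\mathbf Q(\xi_1),\mathbf Q(\xi_{b+1}),G)$ under that product law. There the two states can be exchanged, so (17) gives

$$f(t)+f(1/t)=1-\kappa_{b-2g}\quad\text{for almost every }t$$

Return to the true law, replace $G$ by $H$, and replace the second $\mathbf Q$ by $\mathbf Q'$. Since $0\le\nu\le N$,

$$N^{-1}\mathbb E\{\nu(t;\mathbf Q(\xi_1),\mathbf Q'(\xi_{b+1}),H)\}\ge(f(t)-e)_+$$

where $e=2\beta_g+\kappa_b-\kappa_{b-2g}+\eta$.

The trace in (16) is the integral of this count over $t>0$. Substituting $1/t$ for $t$ on $(1,\infty)$, and using $t^{-2}\ge1$ on $(0,1)$, we obtain

$$\lambda\ge\int_0^1[f(t)+f(1/t)-2e]\,dt=1-2\kappa_b+\kappa_{b-2g}-4\beta_g-2\eta$$

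By (5), $\kappa_{b-2g}\ge(1-2g/b)\kappa_b$. Hence $\lambda\ge\lambda_*$, a contradiction. □

*Proof of Theorem 2.* The cases $z=0$ and $z=1$ are immediate, so let $0<z<1$. By $\mathscr A2$, $\mathscr B^{m+1}$ is the expectation operator. Hence

$$\mathscr B^m\mathbf P=\mathbb E\{\mathbf P\}\quad\text{for every }\mathbf P\text{ in the range of }\mathscr B \tag{18}$$

Suppose the claim fails for some $n$. Use Lemma 2 with $b=1$ and $k=n+m$, choosing $0<\lambda<z$ and $\epsilon$ so that $\mathbb E\{\operatorname{tr}\mathbf P_n\}+m\epsilon\le\lambda^k$. By (18),

$$\mathbf P_k\preceq\mathbb E\{\mathbf P_n\}+m\epsilon\mathbf I\preceq\lambda^k\mathbf I$$

Therefore $\mathscr R(\mathbf Q^{-1})\preceq\lambda\mathbf Q^{-1}$, and both $\mathbf Q$ and $\mathbf Q^{-1}$ are bounded.

Define $\mathbf Y_0=\mathbf 0$ and $z\mathbf Y_{j+1}=\mathscr R\mathbf Y_j+\mathbf I$. This sequence increases. It is bounded by $c\mathbf Q^{-1}$ for any $c$ with $c(z-\lambda)\mathbf Q^{-1}\succeq\mathbf I$. Put

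$$\mathbf M=\lim_j\mathbb E\{\mathbf Y_j\}+(1-z)^{-1}\mathbf I$$

Iterating $z\mathbf Y_{j+1}\preceq\mathscr B\mathbf Y_j+\mathbf I$ and using (18) gives, for $j>m$,

$$\mathbf Y_j\preceq z^{-m}\mathbf M-(1-z)^{-1}\mathbf I\preceq\theta z^{-m}\mathbf M$$

with a constant $\theta<1$.

The matrix $\mathbf D_j=\mathbf Y_j(\xi_1)-\mathbf S_{H_1}(\mathbf Y_j(\xi_1))$ lies between $\mathbf 0$ and $\theta z^{-m}\mathbf M$, and its expected rank is at most $N\kappa_1$. So

$$\mathbb E\{\operatorname{tr}\mathbf M^{-1}\mathbf D_j\}\le\theta z^{-m}N\kappa_1$$

On the other hand,

$$\mathbb E\{\mathbf D_j\}=\mathbb E\{\mathbf Y_j\}-z\,\mathbb E\{\mathbf Y_{j+1}\}+\mathbf I\longrightarrow(1-z)\mathbf M$$

Thus $z^m(1-z)\le\theta\kappa_1$, contradicting (7). □

## APPENDIX B

The following lemma is a form of the scaling principle found in Tyler's estimator,¹⁶ Forster's theorem¹⁷ and the Brascamp–Lieb inequalities.¹⁸ We include a proof for an arbitrary random subspace.

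**Lemma 3**

Let $H=H_1\cap\dots\cap H_L$ and $\lambda>1-\kappa_L$. There is a constant matrix $\mathbf Q\succ0$ such that the $\mathbf Q$-orthogonal projection $\mathbf\Pi$ onto $H$ satisfies $\mathbb E\{\mathbf\Pi^t\mathbf Q\mathbf\Pi\}\preceq\lambda\mathbf Q$.

*Proof.* For constant $\mathbf P$ put $\mathscr M(\mathbf P)=\mathbb E\{\mathbf S_H(\mathbf P)\}$. The map $\mathbf P\mapsto\mathscr M(\mathbf P)+\epsilon\mathbf I$, followed by division by the trace, sends the compact convex set

$$\{\mathbf P:\ \operatorname{tr}\mathbf P=1,\ \mathbf P\succeq\epsilon(1+N\epsilon)^{-1}\mathbf I\}$$

continuously into itself. Brouwer's theorem gives $\lambda_\epsilon\mathbf P_\epsilon=\mathscr M(\mathbf P_\epsilon)+\epsilon\mathbf I$.

Let $(\lambda_0,\mathbf P_0)$ be a subsequential limit as $\epsilon\to0$. Monotonicity gives $\lambda_0\mathbf P_0\preceq\mathscr M(\mathbf P_0+t\mathbf I)$ for every $t>0$, and hence for $t=0$. Let $\mathcal E=\operatorname{range}\mathbf P_0$ and take the trace against the pseudo-inverse of $\mathbf P_0$. By (15),

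$$\lambda_0\dim\mathcal E\le\mathbb E\{\dim(\mathcal E\cap H)\}\le(1-\kappa_L)\dim\mathcal E$$

So $\lambda_\epsilon<\lambda$ for some $\epsilon$. Take $\mathbf Q=\mathbf P_\epsilon^{-1}$. Then $\mathbf\Pi=\mathbf S_H(\mathbf P_\epsilon)\mathbf Q$, and

$$\mathbb E\{\mathbf\Pi^t\mathbf Q\mathbf\Pi\}=\mathbf Q\,\mathscr M(\mathbf P_\epsilon)\,\mathbf Q\preceq\lambda\mathbf Q$$

as required. □

*Proof of Theorem 3.* For the upper bound, apply Theorem 1 to $\{\Xi_n\}$ with $g=L+m-1$ and $b=jL$, where $j=\lceil k^{-1/2}\rceil$. The coefficient $\beta_g$ of this process is at most $\delta_m/2\le k/2$. Also $2g/b\le4/j$, and $\kappa_b\le jk$ by (5). Letting $n\to\infty$ and then $\eta\to0$ gives

$$r_L\le\frac{-\log(1-(j+6)k)}{jL}$$

Here $(j+6)k\le1.7\sqrt k\le0.17$. Since $-\log(1-x)\le x(1+x)$ for $0\le x\le1/2$,

$$r_L\le\frac kL(1+6\sqrt k)(1+1.7\sqrt k)\le\frac kL(1+9\sqrt k)$$

For the lower bound, take $\lambda$ and $\mathbf Q$ from Lemma 3 and use (2) with $\mu=1$. In each period of length $L+m$, use zero gain for the first $m$ steps. Then set $\mathbf P=\mathbf Q^{-1}$, and for the remaining $L$ steps use

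$$Z_n=\frac{\mathbf PX_n}{X_n^t\mathbf PX_n},\qquad\mathbf P\leftarrow(\mathbf I-Z_nX_n^t)\mathbf P$$

with $Z_n=0$ if the denominator vanishes.

Each update shorts $\mathbf P$ to $H_n$. The product of the error matrices since the reset equals $\mathbf P\mathbf Q$, so it is the $\mathbf Q$-orthogonal projection onto the intersection of the hyperplanes used. In particular the $\mathbf Q$-norm of the error never increases.

Put $\theta=C_0\rho^m\le\delta_m$. Suppose a period begins with state $\xi$ and error $\Delta$, and ends with $\xi'$ and $\Delta'$. Given $\xi$ and $\Delta$, Assumption $\mathscr A1$ and Lemma 3 yield

$$\mathbb E_\xi\{\|\Delta'\|_{\mathbf Q}^2\}\le(\lambda+\theta V(\xi))\|\Delta\|_{\mathbf Q}^2,\qquad\mathbb E_\xi\{V(\xi')\}\le\mathbb E\{V\}+\theta V(\xi)$$

Let $J=\|\Delta\|_{\mathbf Q}^2(1+4\theta V(\xi))$, and define $J'$ likewise. Since $\|\Delta'\|_{\mathbf Q}\le\|\Delta\|_{\mathbf Q}$ and $\lambda\ge1/4$,

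$$\mathbb E_\xi\{J'\}\le\|\Delta\|_{\mathbf Q}^2\big[\lambda+4\delta_m+\theta(1+4\theta)V(\xi)\big]\le(\lambda+4\delta_m)J$$

Thus $r_L\ge-\log(\lambda+4\delta_m)/(L+m)$. Let $\lambda\downarrow1-\kappa_L$ and use $-\log x\ge1-x$. □

*Proof of Theorem 4.* Write $s=(X_1,\dots,X_{L-1})$ and $s'=(X_2,\dots,X_L)$. Let $\mathcal E(s)$ be the orthogonal complement of the vectors in $s$, and $\mathbf\Pi(s)$ the orthogonal projection onto it. Put

$$H=\{X_1,\dots,X_L\}^\perp,\qquad h=\mathbb E\{\dim H\},\qquad d=\mathbb E\{\dim\mathcal E(s)\}$$

Then $h\ge N-L$ and $d\le h+1$.

Let $\mathscr R$ be the operator of the process $\{\Xi_n\}$. No regressor that has been used leaves the window during the first $L-1$ steps, so $\mathscr R^{L-1}\mathbf I=\mathbf\Pi$. If $\mathbf P(s)$ has range $\mathcal E(s)$, then

$$(\mathscr R\mathbf P)(s')=\mathbb E\{\mathbf S_H(\mathbf P(s))\mid s'\}$$

whose range lies in $\mathcal E(s')$.

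For a function $\mathbf Q$ lying between two positive multiples of $\mathbf\Pi$, define

$$\ell(\mathbf Q)=\mathbb E\{\log\det\mathbf Q(s)|_H\}=\mathbb E\{\log\det\mathbf Q(s')|_H\}$$

The two expectations agree because $(s,H)$ and $(s',H)$ have the same law.

Let $\mathbf Q,\mathbf Q'$ be two such functions, and let $\mathbf P$ be the pseudo-inverse of $\mathbf Q$. Use (15), and apply Jensen's inequality to the expected eigenvalue counting measure, which has mass $h$. This gives

$$\mathbb E\{\operatorname{tr}\mathbf Q'\mathscr R\mathbf P\}=\mathbb E\big\{\operatorname{tr}[(\mathbf Q(s)|_H)^{-1}\mathbf Q'(s')|_H]\big\}\ge h\exp\frac{\ell(\mathbf Q')-\ell(\mathbf Q)}h \tag{19}$$

Set $\mathbf P_{L-1}=\mathbf\Pi$ and $\mathbf P_{j+1}=\mathscr R\mathbf P_j+\epsilon\mathbf\Pi$, with pseudo-inverses $\mathbf Q_j$. For $\mathbf Q=\mathbf Q_j$ and $\mathbf Q'=\mathbf Q_{j+1}$, the left side of (19) is at most $d$. Hence

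$$\ell(\mathbf Q_{j+1})\le\ell(\mathbf Q_j)+h\log(d/h),\qquad\ell(\mathbf Q_{L-1})=0$$

Now use (19) with $\mathbf Q=\mathbf Q_{n-1}$ and $\mathbf Q'=\mathbf\Pi$. It yields

$$\mathbb E\{\operatorname{tr}\mathbf P_n\}\ge h(h/d)^{n-L}\ge h\Big(\frac h{h+1}\Big)^{n-L}$$

Letting $\epsilon\downarrow0$ and applying Lemma 1 proves (11).

In the noiseless case, affine projection projects the error orthogonally onto the complement of the last $\min(n,L)$ regressors. For standard Gaussian regressors, $\|\mathbf\Phi_L\|^2=N-L$. Before each later step the error lies in the complement of the last $L-1$ regressors, which has dimension $N-L+1$. The new regressor removes an independent uniform direction from that space. This gives equality in (11).

Finally let $L=1$. Theorem 2 with $m=0$ gives $r_1\le-\log(1-\kappa_1)$. Applying the projection of Lemma 3 at every step gives the reverse inequality. □

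*Proof of Theorem 5.* Work with $\{\Xi_n\}$, which has finite range $m'=m+L-1$. Fix $v$, and put $c_j=F_{n,j}^tv$ and $v_k=v-\sum_{j>k}c_jX_j$. Then

$$-v^t\Delta_{n+1}=v_0^tW_1+\sum_{k=1}^n(\gamma v_k^tU_{k+1}-c_kw_k)$$

Its second moment is at least $\sum_k\mathbb E\{\gamma^2v_k^t\mathbf Q_Uv_k+\sigma^2c_k^2\}$.

Define functions of the state by $\mathbf P_0=\mathbf 0$ and

$$\mathbf P_{k+1}=\mathscr B(\mathbf P_k-\mathbf D_k)+\gamma^2\mathbf Q_U,\qquad\mathbf D_k=\frac{\mathbf P_kXX^t\mathbf P_k}{X^t\mathbf P_kX+\sigma^2}$$

They satisfy

$$v^t(\mathbf P_k-\mathbf D_k)v=\min_c\big[(v-cX)^t\mathbf P_k(v-cX)+\sigma^2c^2\big]$$

So $\mathbf P_k$ increases with $k$, and the argument of Lemma 1 gives $\mathbb E\{(v^t\Delta_{n+1})^2\}\ge v^t\mathbb E\{\mathbf P_n\}v$.

We may assume the left side of (12) is finite. Then $\mathbb E\{\mathbf P_k\}$ increases to a finite limit $\bar{\mathbf P}$, and that left side is at least $\operatorname{tr}\mathbf R\bar{\mathbf P}$. Also $\mathbb E\{\mathbf D_k\}\to\gamma^2\mathbf Q_U$.

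Put $\mathbf M=\bar{\mathbf P}+m'\gamma^2\mathbf Q_U$ and $e=\operatorname{tr}\mathbf R\mathbf M$. By (18), $\mathbf P_k\preceq\mathbf M$, and therefore

$$\operatorname{tr}\mathbf M^{-1}\mathbf D_k\le\frac{X^t\mathbf P_kX}{X^t\mathbf P_kX+\sigma^2}\le\frac{X^t\mathbf MX}{X^t\mathbf MX+\sigma^2}$$

Jensen's inequality and $k\to\infty$ give $\gamma^2\operatorname{tr}\mathbf M^{-1}\mathbf Q_U\le e/(e+\sigma^2)$.

The number $q/\gamma$ is the nuclear norm of $(\mathbf Q_U^{1/2}\mathbf M^{-1/2})(\mathbf M^{1/2}\mathbf R^{1/2})$. By Cauchy–Schwarz,

$$q^2\le e\,\gamma^2\operatorname{tr}\mathbf M^{-1}\mathbf Q_U\le\frac{e^2}{e+\sigma^2}$$

Hence $e\ge e_*$, which proves (12).

For the stated $\pm1$ regressors, $q=\gamma N$, and the mean square error of LMS obeys

$$e_{n+1}=(1-2\mu)e_n+\mu^2N(e_n+\sigma^2)+\gamma^2N$$

With $\mu=e_*/[N(e_*+\sigma^2)]$, this recursion converges to $e_*$. □

*Proof of Theorem 6.* Below, $C$ denotes absolute constants. Put $b=\lfloor N/(400\log N)\rfloor\ge L$ and $q=3b$.

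*Step 1: conditioning of a Hankel matrix.* Let $\mathbf M=(g_{i+j-1})$ be $N\times q$, with $g_l$ i.i.d. standard Gaussian. Let $\mathbf M^0$ consist of its first $N-2b$ rows, and put $\Lambda=\|\mathbf M\|_{\rm op}/\sigma_{\min}(\mathbf M^0)$. We claim that

$$\mathbb E\{\|\mathbf M\|_{\rm op}^2\}\le CN\log N,\qquad\mathbb E\{\log(1+\Lambda)\}\le C\log\log N \tag{20}$$

With its rows reversed, $\mathbf M$ is a submatrix of a Gaussian circulant of order $N+q-1$. The norm of that circulant is the largest modulus of its Fourier coefficients. This proves the first bound.

The matrix $\mathbf M^0$ contains $k=\lfloor(N-2b)/(2q)\rfloor$ square blocks $\mathbf K_1,\dots,\mathbf K_k$, starting $2q$ rows apart. They are symmetric and independent. We have $k\ge60\log N$ and $kq\ge N/4$.

Each block has the form $\sum_lg_l\mathbf J_l$, with $\mathbf J_l$ symmetric and $\sum_l\mathbf J_l^2=q\mathbf I$. So $\mathbb E\{\mathbf K_i^2\}=q\mathbf I$. Each of the three Wick pairings in $\mathbb E\{\mathbf K_i^4\}$ is at most $q^2\mathbf I$; for the crossing pairing, use $\mathbf A^2+(\mathbf A^t)^2\preceq\mathbf A\mathbf A^t+\mathbf A^t\mathbf A$ with $\mathbf A=\mathbf J_l\mathbf J_{l'}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

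$$\mathbb E\{\exp(-\mathbf K_i^2/(3q))\}\preceq\tfrac56\mathbf I$$

Iterating the Golden–Thompson inequality, as in Reference 19, bounds $\mathbb E\{\operatorname{tr}\exp(-\sum_i\mathbf K_i^2/(3q))\}$ by $qe^{-k/6}$. Hence

$$\mathbb P\{\sigma_{\min}^2(\mathbf M^0)\le kq/4\}\le qe^{-k/12}\le N^{-4}$$

Outside this event, $\Lambda\le4\|\mathbf M\|_{\rm op}/\sqrt N$.

In all cases $\Lambda\le\|\mathbf M\|_{\rm op}^q/|\det\mathbf K_1|$. Up to sign, the determinant is monic of degree $q$ in the Gaussian variable on the main antidiagonal. Factoring it shows that the negative part of $\log|\det\mathbf K_1|$ has $L^2$ norm at most $Cq$. So $\log(1+\Lambda)$ has $L^2$ norm at most $CN\log N$. Cauchy–Schwarz on the exceptional event completes (20).

*Step 2: time reversal.* Put $g_i=x_{n+1-i}$ and $Y_i=[g_i\ \cdots\ g_{i+N-1}]^t$. Let $v$ be the last co-ordinate vector. Then $\mathbf\Phi_n^tv=v-\sum_{i\le n}c_iY_i$, where $c_i$ depends only on the $g_l$ with $l\le i+N+L-2$. Set $c_i=0$ for $i>n$, and define

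$$\mathbf B_t=[Y_{(t-1)b+1}\ \cdots\ Y_{tb}],\qquad v_t=v-\sum_{i\le(t-1)b}c_iY_i$$

Let $d_t$ be the distance from $v_t$ to the range of $[\mathbf B_t\ \mathbf B_{t+1}]$. Put $\mathbf M_t=[\mathbf B_t\ \mathbf B_{t+1}\ \mathbf B_{t+2}]$, with $\mathbf M_t^0$ and $\Lambda_t$ as in Step 1. Both $v_t$ and $\mathbf M_t^0$ are measurable with respect to

$$\mathscr G_t=\sigma(g_l:\ l\le tb+N-1)$$

*Step 3: the loss in one block.* Let $a$ be the least squares solution of $\mathbf M_ta=v_t$ using only the first $N-2b$ rows. It is $\mathscr G_t$-measurable. Put $u=v_t-\mathbf M_ta$.

Let $a^*$ be the least squares solution using all rows, with residual $u^*$. Then $\mathbf M_t^0(a-a^*)$ is a projection of the first $N-2b$ entries of $u^*$. Also $v_{t+1}-v_t$ lies in the range of $\mathbf B_t$. These two facts give

$$\|u\|\le(1+\Lambda_t)\|u^*\|,\qquad\|u^*\|\le\min\{d_t,d_{t+1}\} \tag{21}$$

For $t=1$ we have $a=0$, so $d_1\ge(1+\Lambda_1)^{-1}$.

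Given $\mathscr G_t$, the vector $u$ is Gaussian. Put $s^2=\mathbb E\{\|u\|^2\mid\mathscr G_t\}$, and let $a''$ be the last $b$ entries of $a$. In each of the last $b$ rows, the entries of $\mathbf B_{t+2}$ are distinct variables independent of $\mathscr G_t$. Hence $s^2\ge b\|a''\|^2$, and

$$d_t^2\le\|u+\mathbf B_{t+2}a''\|^2\le2\|u\|^2+2\|\mathbf M_t\|_{\rm op}^2\,s^2/b \tag{22}$$

By (21), (22) and induction, $d_t$ and $s$ are almost surely positive. By (20), the right side of (22) divided by $s^2$ has expectation at most $C\log^2N$.

We also have $\mathbb E\{\log(\|u\|^2/s^2)\}\ge-C$. To see this, diagonalize the conditional covariance and use concavity of the logarithm. This reduces the claim to the scalar bound $\inf_\phi\mathbb E\{\log(\cos\phi+g_1\sin\phi)^2\}>-\infty$.

Together with (20) and (21), these estimates show that

$$\log\frac{d_{t+1}^2}{d_t^2}\ge\log\frac{\|u\|^2}{s^2}-\log\frac{d_t^2}{s^2}-2\log(1+\Lambda_t)$$

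is bounded below by an integrable variable with mean at least $-C\log\log N$.

For $t=\lceil n/b\rceil+1$ we have $\|\mathbf\Phi_n\|\ge\|v_t\|\ge d_t$. Summing over the blocks and applying Jensen's inequality proves (13). □
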